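# The exact convergence region of the two-step inertial reflected–forward–backward splitting algorithm

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47J25, 49J40, 65K15

**Keywords:** Inertial method; Last-iterate rate; Monotone inclusion; Reflected–forward–backward algorithm; Sharp step size

**Abstract.** We study the reflected–forward–backward algorithm with two inertial parameters $\theta\ge0$ and $\delta\le0$, introduced by Izuchukwu, Reich and Shehu for the sum of a maximal monotone operator and a monotone $L$-Lipschitz operator in a real Hilbert space. We prove that it converges weakly on every solvable problem if and only if its step size $\gamma$ satisfies
$$\gamma L<\inf_{-1<c<1}\frac{1-\theta+\delta-2(\theta+\delta)c-4\delta c^2}{2\sqrt{1-c^2}}.$$
Throughout this region the residual of the last iterate is $o(n^{-1/2})$, and the convergence is strong and linear under an error bound. We also give a sufficient condition for any number of inertial parameters of any sign, and an example with $\theta<0$ whose exact step-size threshold exceeds $1/(2L)$.

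## 1. Introduction

Consider a maximal monotone operator $A:\mathcal H\to2^{\mathcal H}$ and a monotone, $L$-Lipschitz operator $B:\mathcal H\to\mathcal H$ on a real Hilbert space $\mathcal H$. This paper concerns the monotone inclusion
$$\text{find } x\in\mathcal H \text{ such that } 0\in(A+B)x. \tag{1.1}$$
Its solution set $S:=(A+B)^{-1}(0)$ is assumed to be nonempty. Variational inequalities, saddle point problems and many models of image recovery have this form.

The forward–backward method $x_{n+1}=(I+\gamma A)^{-1}(x_n-\gamma Bx_n)$ can fail when $B$ is not cocoercive. Tseng [1] restored convergence by evaluating $B$ twice per iteration. One evaluation is enough for the forward-reflected-backward method of Malitsky and Tam [2],
$$x_{n+1}=(I+\gamma A)^{-1}(x_n-2\gamma Bx_n+\gamma Bx_{n-1}), \tag{1.2}$$
which converges weakly for $\gamma L<1/2$. It is also enough for the reflected–forward–backward (RFB) method
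$$x_{n+1}=(I+\gamma A)^{-1}\big(x_n-\gamma B(2x_n-x_{n-1})\big). \tag{1.3}$$

Weak convergence of (1.3) for $\gamma L<\sqrt2-1$ is due to Malitsky [3] for normal cones and to Cevher and Vũ [4] in general. Shehu [5] showed, using planar rotations, that (1.2) and (1.3) can fail when $\gamma L\ge1/2$. The gap between $\sqrt2-1$ and $1/2$ for (1.3) is discussed in [5,6]. Last-iterate rates $O(n^{-1/2})$ for (1.3) appear in [7] for normal cones and in [8] in general. Accelerated relatives of (1.3), whose coefficients vary with $n$, attain $O(1/n)$ or $o(1/n)$ with step sizes at most $1/(2L)$ [9,10].

**Two inertial parameters.** Inertial proximal methods for monotone operators go back to Alvarez and Attouch [11], and a two-step version is studied in [12]. Izuchukwu, Reich and Shehu [13] added two-step inertia to (1.3):
$$x_{n+1}=(I+\gamma A)^{-1}\big(x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2})-\gamma B(2x_n-x_{n-1})\big), \tag{1.4}$$
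where $\theta\in[0,1)$ and $\delta\le0$. Their main result [13, Theorem 3.1] gives weak convergence when
$$\begin{gathered}\delta\in\big(-\tfrac19,-\tfrac5{54}\big]\cup\{0\},\qquad 0\le\theta<\frac{1+9\delta}{7-8\delta},\\ \gamma L<\min\Big\{\frac{1+\sqrt{1+16\theta(1-4\theta+36\delta\theta)}}8,\ \frac{1+9\delta+8\delta\theta-7\theta}{1+\sqrt2}\Big\}.\end{gathered} \tag{1.5}$$
They leave weaker parameter conditions, convergence rates, and strong and linear convergence for future work.

In this paper we replace (1.5) by a necessary and sufficient condition. For all $\theta\ge0$ and $\delta\le0$, Theorem 3.2 shows that (1.4) converges weakly on every solvable problem (1.1) if and only if
$$\gamma L<\ell_*(\theta,\delta):=\inf_{-1<c<1}\frac{1-\theta+\delta-2(\theta+\delta)c-4\delta c^2}{2\sqrt{1-c^2}}. \tag{1.6}$$
This region contains values of $\theta$ arbitrarily close to $(\sqrt5-1)/2$ and values of $\delta$ arbitrarily close to $-4/5$. The corresponding limits in (1.5) are $1/7$ and $-1/9$. On the whole region we obtain the last-iterate rate $o(n^{-1/2})$, and linear convergence under an error bound. These conclusions follow from Theorem 3.1, which is a sufficient condition for any number of real inertial parameters. It also shows that suitable negative inertia permits steps larger than $1/(2L)$ for all problems (1.1) (Example 2).

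The proof first bounds the second differences of the iterates, without reference to a solution, and only then estimates the distance to $S$. We borrow from [3,4] the use of the resolvent inclusions at consecutive iterates, and from [7,8] the comparison of the forward evaluation with $Bx_n$. Combining monotonicity inequalities in the frequency domain is the multiplier technique of Zames and Falb [14]; see [15–17] for frequency-domain and related analyses of algorithms. The additional device that reaches (1.6) when $\theta+\delta<0$ is to evaluate $B$, in the analysis only, at a weighted average of three consecutive iterates. Our counterexamples extend those of [5].

## 2. Preliminaries

An operator $A$ is monotone if $\langle a-b,x-y\rangle\ge0$ whenever $a\in Ax$ and $b\in Ay$. It is maximal monotone if, in addition, it has no proper monotone extension. In that case the resolvent $J^A_\gamma:=(I+\gamma A)^{-1}$ is everywhere defined, single-valued and nonexpansive. This fact and the next two lemmas can be found in [18].

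**Lemma 2.1.** *If $A$ is maximal monotone and $B:\mathcal H\to\mathcal H$ is monotone and Lipschitz, then $A+B$ is maximal monotone. In particular, if $v_n\in(A+B)u_n$, $v_n\to0$ and $u_n\rightharpoonup u$, then $0\in(A+B)u$.*

**Lemma 2.2** (Opial). *Let $\emptyset\ne S\subset\mathcal H$. If $\lim_n\|x_n-x\|$ exists for every $x\in S$ and every weak sequential cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

We write $\Delta u_n:=u_n-u_{n-1}$. For an absolutely summable sequence $\{u_n\}_{n\in\mathbb Z}$ in $\mathcal H$, let $\hat u(\omega):=\sum_nu_ne^{-in\omega}$, with values in the complexification of $\mathcal H$. Parseval's identity reads
$$\sum_{n\in\mathbb Z}\langle u_n,v_n\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\langle\hat u,\hat v\rangle\,d\omega. \tag{2.1}$$

Given real numbers $\theta_1,\dots,\theta_p$, define polynomials $M$ and $P$ by
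$$M(q):=(1-q)\Big(1-\sum_{j=1}^p\theta_jq^j\Big),\qquad P(\cos\omega):=1-\sum_{j=1}^p\theta_j\Big(1+2\sum_{k=1}^j\cos k\omega\Big),$$
and put
$$\kappa:=1-\sum_{j=1}^p\theta_j,\qquad \ell_*:=\inf_{-1<c<1}\frac{P(c)}{2\sqrt{1-c^2}}. \tag{2.2}$$
For $p=2$ and $(\theta_1,\theta_2)=(\theta,\delta)$ we have
$$P(c)=1-\theta+\delta-2(\theta+\delta)c-4\delta c^2, \tag{2.3}$$
so (2.2) agrees with (1.6).

**Lemma 2.3.**

(i) *$\operatorname{Re}M(e^{-i\omega})=(1-\cos\omega)P(\cos\omega)$, and $P(1)=1-\sum_{j=1}^p(2j+1)\theta_j$.*

(ii) *$\ell_*>0$ if and only if $P>0$ on $[-1,1]$. In that case $\kappa>0$ and the infimum in (2.2) is attained.*

*Proof.* Part (i) follows from the definition of $P$ and the identity
$$(1-\cos\omega)\Big(1+2\sum_{k=1}^j\cos k\omega\Big)=\cos j\omega-\cos(j+1)\omega.$$
At an endpoint of $[-1,1]$, the quotient in (2.2) tends to $+\infty$, $0$ or $-\infty$ according as $P$ is positive, zero or negative there. This gives the equivalence and the attainment in (ii). Finally, $\kappa$ is the mean value of $P(\cos\omega)$ over a period. □

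## 3. The algorithm and weak convergence

The hypotheses on the operators are those of [13].

**Assumption 3.1.**

(a) $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone.

(b) $B:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, where $L>0$.

(c) $S=(A+B)^{-1}(0)\ne\emptyset$.

**Algorithm 1.** *Inertial RFB algorithm with $p$ inertial parameters.*

Fix $\gamma>0$, $p\ge1$ and $\theta_1,\dots,\theta_p\in\mathbb R$. Starting from $x_{1-p},\dots,x_1\in\mathcal H$, compute
$$\begin{cases}w_n=x_n+\sum_{j=1}^p\theta_j(x_{n+1-j}-x_{n-j}),\\ y_n=2x_n-x_{n-1},\\ x_{n+1}=J^A_\gamma(w_n-\gamma By_n),\qquad n\ge1.\end{cases}$$

**Remark 3.1.** When $p=2$ we write $(\theta_1,\theta_2)=(\theta,\delta)$, and Algorithm 1 is (1.4). For a given $L$, we call the algorithm *universally convergent* if $\{x_n\}$ converges weakly to a point of $S$ for all $\mathcal H,A,B$ satisfying Assumption 3.1 and all starting points.

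Put $\ell:=\gamma L$. We first prove convergence under the following condition. For $p=2$, $\theta\ge0$ and $\delta\le0$ it will turn out to be equivalent to (1.6).

**Assumption 3.2.** There are $\tau\in[0,\frac14)$, $t\ge0$ and $\nu>0$ such that, with $f(c):=1-2\tau(1-c)$,
$$f(\cos\omega)P(\cos\omega)>\nu\ell^2\,|\tau+e^{i\omega}|^2+\frac1\nu\,\big|f(\cos\omega)-t(\tau+e^{i\omega})\big|^2\quad\text{for all }\omega\in\mathbb R. \tag{3.1}$$

Since $f\ge1-4\tau>0$ on $[-1,1]$, this assumption forces $P>0$ there. Hence $P(1)>0$ and $\kappa>0$.

Below, $C$ denotes a positive constant that may change from line to line. It depends only on $p$, the $\theta_j$, $\ell$, $\tau$, $t$ and $\nu$. Let $d_n:=\Delta x_n$ and $h_n:=\Delta d_n$. For $n\ge2$ we have $h_n=x_n-y_{n-1}$, and we set
$$m_n:=d_n-\sum_{j=1}^p\theta_jd_{n-j},\qquad b_n:=\gamma By_{n-1},\qquad a_n:=-m_n-b_n,\qquad R_n:=\sum_{j=0}^p\|d_{n-j}\|.$$
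As $m_n=x_n-w_{n-1}$, the resolvent step says that $a_n\in\gamma Ax_n$. Therefore
$$v_n:=a_n+\gamma Bx_n\in\gamma(A+B)x_n,\qquad \|v_n\|\le\|m_n\|+\ell\|h_n\|\le CR_n. \tag{3.2}$$

**Lemma 3.1.** *Let $\{x_n\}$ be generated by Algorithm 1 under Assumptions 3.1 and 3.2. Then, for $2\le k<N$,*
$$\|d_N\|^2+\sum_{n=k+1}^N\|h_n\|^2\le CR_k^2. \tag{3.3}$$

*Proof.* **Step 1: extension of $x_k,\dots,x_N$ to $\mathbb Z$.** The polynomial $\tau\rho^2-(1-2\tau)\rho+\tau$ is nonnegative at $\rho=0$ and negative at $\rho=1$. Fix a root $\rho\in[0,1)$, and define
$$\tilde d_n:=\begin{cases}0,&n\le k,\\ d_n,&k<n\le N,\\ (-\rho)^{n-N}d_N,&n>N,\end{cases}\qquad \tilde x_n:=x_k+\sum_{j\le n}\tilde d_j.$$
Form $\tilde y_n$, $\tilde h_n$ and $\tilde m_n$ from $\{\tilde x_n\}$ by the same formulas as $y_n$, $h_n$ and $m_n$. For $n\le N$ put $\tilde a_n:=a_{\max\{n,k\}}$, so that $\tilde a_n\in\gamma A\tilde x_n$. Let
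$$\Xi:=\Big(\sum_{n\in\mathbb Z}\|\tilde h_n\|^2\Big)^{1/2}<\infty.$$

Introduce the averaged points and their differences,
$$z_n:=\tau\tilde x_{n+1}+(1-2\tau)\tilde x_n+\tau\tilde x_{n-1},\qquad D_n:=\Delta z_n=\tau\tilde d_{n+1}+(1-2\tau)\tilde d_n+\tau\tilde d_{n-1}.$$
Clearly $D_n=0$ for $n<k$. By the choice of $\rho$, also $D_n=0$ for $n>N$. Finally, for $n\in\mathbb Z$, set
$$G_n:=D_{n+1}-D_n,\qquad u_n:=z_n-\tilde y_{n-1}=\tilde h_n+\tau\tilde h_{n+1},\qquad e_n:=\gamma(Bz_n-B\tilde y_{n-1}).$$
Assumption 3.1(b) gives
$$\langle e_n,u_n\rangle\ge0,\qquad\|e_n\|\le\ell\|u_n\|. \tag{3.4}$$

**Step 2: the defect of the extension.** For $n\le N$ let
$$r_n:=\tilde m_n+\tilde a_n+\gamma B\tilde y_{n-1}=\tilde m_n+\tilde a_n+\gamma Bz_n-e_n. \tag{3.5}$$
If $n\le k$, then $r_n=v_k$. If $k<n\le N$, then
$$r_n=(\tilde m_n-m_n)+\gamma(B\tilde y_{n-1}-By_{n-1}).$$
Here $\tilde m_n-m_n=\sum_{n-k\le j\le p}\theta_jd_{n-j}$. The difference $\tilde y_{n-1}-y_{n-1}$ equals $-d_k$ for $n=k+1$ and vanishes for $k+1<n\le N$. Thus $\|r_n\|\le CR_k$ for all $n\le N$, and $\Delta r_n$ can be nonzero only for $k<n\le k+p+1$. For these indices,
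$$\|D_n\|\le\sum_{j=k+1}^{k+p+2}\|\tilde h_j\|\le C\,\Xi.$$
It follows that
$$\sum_{n\le N}\langle\Delta r_n,D_n\rangle\le CR_k\,\Xi. \tag{3.6}$$

**Step 3: monotonicity.** Write
$$D_n=(1-4\tau)\tilde d_n+\tau(\tilde d_{n-1}+\tilde d_n)+\tau(\tilde d_n+\tilde d_{n+1}).$$
Pair this with $\Delta\tilde a_n$, sum over $n\le N$, and shift the index in the last of the three sums. Since $\tilde d_{N+1}=-\rho\tilde d_N$, we get
$$\begin{aligned}\sum_{n\le N}\langle\Delta\tilde a_n,D_n\rangle={}&(1-4\tau)\sum_{n\le N}\langle\Delta\tilde a_n,\Delta\tilde x_n\rangle+\tau\sum_{n\le N}\langle\tilde a_n-\tilde a_{n-2},\tilde x_n-\tilde x_{n-2}\rangle\\&+\tau(1-\rho)\langle\Delta\tilde a_N,\Delta\tilde x_N\rangle.\end{aligned}$$
Every term on the right is nonnegative because $A$ is monotone. Likewise $\langle Bz_n-Bz_{n-1},D_n\rangle\ge0$ because $B$ is monotone. Hence (3.5) and (3.6) yield
$$\sum_{n\le N}\langle\Delta\tilde m_n-\Delta e_n,D_n\rangle\le CR_k\,\Xi.$$
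As $D_n=0$ for $n>N$, the sum may be taken over $\mathbb Z$. Summation by parts then gives
$$\sum_{n\in\mathbb Z}\langle\Delta\tilde m_n,D_n\rangle+\sum_{n\in\mathbb Z}\langle e_n,G_n\rangle\le CR_k\,\Xi. \tag{3.7}$$
By (3.4) and Young's inequality,
$$2\langle e_n,G_n\rangle\ge2\langle e_n,G_n-tu_n\rangle\ge-\nu\ell^2\|u_n\|^2-\frac1\nu\|G_n-tu_n\|^2. \tag{3.8}$$

**Step 4: Parseval's identity.** Let $\hat d$ and $\hat h$ be the transforms of $\{\tilde d_n\}$ and $\{\tilde h_n\}$, and write $c=\cos\omega$. Then $\|\hat h\|^2=2(1-c)\|\hat d\|^2$. The transforms of $\Delta\tilde m$, $D$, $G$ and $u$ are, respectively,
$$M(e^{-i\omega})\hat d,\qquad f(c)\hat d,\qquad e^{i\omega}f(c)\hat h,\qquad e^{i\omega}(\tau+e^{-i\omega})\hat h.$$
By (2.1), Lemma 2.3(i) and (3.8), twice the left side of (3.7) is at least
$$\frac1{2\pi}\int_{-\pi}^\pi\Big[f(c)P(c)-\nu\ell^2|\tau+e^{i\omega}|^2-\frac1\nu\big|f(c)-t(\tau+e^{i\omega})\big|^2\Big]\|\hat h\|^2\,d\omega.$$
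By (3.1) and compactness, the bracket has a positive minimum $\varepsilon$. Thus $\varepsilon\,\Xi^2\le CR_k\Xi$, and so $\Xi\le CR_k$. Inequality (3.3) now follows from
$$\tilde h_{N+1}=-(1+\rho)d_N,\qquad h_{k+1}=\tilde h_{k+1}-d_k,\qquad h_n=\tilde h_n\quad(k+2\le n\le N).\qquad\square$$

The next lemma controls the distance to a solution, up to errors that Lemma 3.1 shows to be summable.

**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold and let $x\in S$. Define*
$$\Phi_n:=\|x_n-x\|^2-\sum_{j=1}^p\theta_j\|x_{n-j}-x\|^2,\qquad W_n:=\Phi_n+2\langle b_n-\gamma Bx,d_n\rangle\qquad(n\ge2),$$
*and $H_n:=\sum_{j=0}^p\|h_{n-j}\|$ for $n\ge3$. Then*
$$W_n+\tfrac12P(1)\|d_n\|^2\le W_{n-1}+CH_n^2\qquad(n\ge3), \tag{3.9}$$
$$\big|W_n-\kappa\|x_n-x\|^2\big|\le C\big(R_n\|x_n-x\|+R_n^2\big)\qquad(n\ge2). \tag{3.10}$$

*Proof.* Let $n\ge3$. Since $-Bx\in Ax$, monotonicity gives
$$\langle a_n+\gamma Bx,x_n-x\rangle\ge0,\qquad\langle b_n-\gamma Bx,y_{n-1}-x\rangle\ge0.$$
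Adding these and using $x_n-y_{n-1}=d_n-d_{n-1}$, we find
$$\begin{aligned}\langle m_n,x_n-x\rangle&\le-\langle b_n-\gamma Bx,d_n-d_{n-1}\rangle\\&=-\langle b_n-\gamma Bx,d_n\rangle+\langle b_{n-1}-\gamma Bx,d_{n-1}\rangle+\langle\Delta b_n,d_{n-1}\rangle.\end{aligned} \tag{3.11}$$
We have $\Delta b_n=-\Delta m_n-\Delta a_n$ and $\langle\Delta a_n,d_n\rangle\ge0$. Moreover, $\|\Delta m_n\|\le CH_n$ and
$$\|\Delta b_n\|\le\ell\|d_n-h_n+h_{n-1}\|\le\ell(\|d_n\|+H_n).$$
Consequently,
$$\langle\Delta b_n,d_{n-1}\rangle\le-\langle\Delta m_n,d_n\rangle-\langle\Delta b_n,h_n\rangle\le C(H_n\|d_n\|+H_n^2). \tag{3.12}$$

For $0\le j\le p$,
$$2\langle d_{n-j},x_n-x\rangle=\|x_{n-j}-x\|^2-\|x_{n-j-1}-x\|^2+\Big[\|d_{n-j}\|^2+2\sum_{i=0}^{j-1}\langle d_{n-j},d_{n-i}\rangle\Big].$$
Since $\|d_{n-i}-d_n\|\le H_n$ for $0\le i\le p$, the bracket differs from $(2j+1)\|d_n\|^2$ by at most $C(H_n\|d_n\|+H_n^2)$. By the formula for $P(1)$ in Lemma 2.3,
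$$2\langle m_n,x_n-x\rangle\ge\Phi_n-\Phi_{n-1}+P(1)\|d_n\|^2-C(H_n\|d_n\|+H_n^2). \tag{3.13}$$
Now (3.9) follows from (3.11)–(3.13), Young's inequality and $P(1)>0$.

Estimate (3.10) follows from $\|x_{n-j}-x_n\|\le R_n$ for $0\le j\le p$, together with $\|b_n-\gamma Bx\|\le\ell(\|x_n-x\|+R_n)$. □

For $k\ge1$ let
$$\Lambda_k:=\inf_{x\in S}\ \max_{0\le j\le p}\|x_{k-j}-x\|.$$
In particular, $\Lambda_1$ measures the distance from the starting points to a solution.

**Theorem 3.1.** *Let $\{x_n\}$ be generated by Algorithm 1 under Assumptions 3.1 and 3.2.*

(i) *The sequence $\{x_n\}$ converges weakly to a point of $S$.*

(ii) *For all $n\ge2$,*
$$\|x_n-x_{n-1}\|+\gamma\operatorname{dist}\big(0,(A+B)x_n\big)\le\frac{C\Lambda_1}{\sqrt n}, \tag{3.14}$$
*and the left side is $o(n^{-1/2})$ as $n\to\infty$.*

(iii) *Suppose in addition that there are $K,\eta>0$ such that*
$$\operatorname{dist}(u,S)\le K\|v\|\quad\text{whenever } v\in(A+B)u\text{ and }\|v\|\le\eta. \tag{3.15}$$
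*Then $\{x_n\}$ converges strongly, at an R-linear rate. This applies in particular when $A+B$ is strongly monotone.*

*Proof.* (i) Fix $x\in S$ and let $\Lambda:=\max_{0\le j\le p}\|x_{1-j}-x\|$. Since $x=J_\gamma^A(x-\gamma Bx)$,
$$\|x_2-x\|\le\|w_1-x\|+\ell\|y_1-x\|\le C\Lambda.$$
Thus $R_2\le C\Lambda$ and $W_2\le C\Lambda^2$. Lemma 3.1 gives
$$R_n\le CR_k\quad(2\le k\le n),\qquad\sum_{n\ge3}H_n^2\le CR_2^2\le C\Lambda^2. \tag{3.16}$$
In particular $R_n\le C\Lambda$, and (3.10) yields $W_n\ge\frac\kappa2\|x_n-x\|^2-C\Lambda^2$. Summing (3.9), we obtain
$$\sup_{n\ge2}\|x_n-x\|^2+\sum_{n\ge2}R_n^2\le C\Lambda^2. \tag{3.17}$$

With the constant $C$ of (3.9), the sequence $W_n+C\sum_{j>n}H_j^2$ is nonincreasing and bounded below. So $\{W_n\}$ converges. Since $R_n\to0$ and $\kappa>0$, (3.10) shows that $\lim_n\|x_n-x\|$ exists. By (3.2) we have $v_n\to0$, so Lemma 2.1 places every weak sequential cluster point of $\{x_n\}$ in $S$. Lemma 2.2 proves (i).

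(ii) For $n\ge4$, the first inequality in (3.16) gives
$$nR_n^2\le C\sum_{n/2\le k\le n}R_k^2.$$
By (3.17), the right side tends to zero and is at most $C\Lambda^2$. For $n=2,3$ we use $R_n\le C\Lambda$. Taking the infimum over $x\in S$, we get
$$R_n\le C\Lambda_1n^{-1/2}\quad(n\ge2),\qquad R_n=o(n^{-1/2}). \tag{3.18}$$
Together with (3.2), this proves (ii).

(iii) Regard $x_{k-p},\dots,x_k$ as starting points. Then (3.18) gives $R_{k+N}\le C\Lambda_kN^{-1/2}$ for all $k,N\ge1$. For large $n$, (3.2) and (3.15) give
$$\Lambda_n\le\operatorname{dist}(x_n,S)+R_n\le(1+CK/\gamma)R_n.$$
Hence there is a fixed $N$ such that $\Lambda_{k+N}\le\Lambda_k/2$ for all large $k$. So $\Lambda_k$ decays geometrically, and so does $\|d_{k+1}\|\le C\Lambda_k$. Therefore $\{x_n\}$ converges in norm at an R-linear rate. □

We now compare Assumption 3.2 with the number $\ell_*$. The obstruction below holds for all real inertial parameters. Without inertia and at $\ell=1/2$, it is the example of [5] up to orientation.

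**Lemma 3.3.** *If $\gamma L\ge\ell_*$, then there are linear operators $A,B$ on $\mathbb R^2$ satisfying Assumption 3.1, and starting points, for which Algorithm 1 does not converge.*

*Proof.* Since $\ell>0$ and $\ell\ge\ell_*$, Lemma 2.3(ii) provides $\omega\in(0,\pi)$ with $P(\cos\omega)\le2\ell\sin\omega$. Identify $\mathbb R^2$ with $\mathbb C$, let $q:=e^{-i\omega}$, and define
$$Bx:=-iLx,\qquad Ax:=\gamma^{-1}\alpha x,\qquad\alpha:=-M(q)+i\ell(2q-q^2).$$
By Lemma 2.3(i),
$$\operatorname{Re}\alpha=(1-\cos\omega)\big(2\ell\sin\omega-P(\cos\omega)\big)\ge0.$$
Thus Assumption 3.1 holds, with $0\in S$. For $x_n:=q^{-n}$ we have $m_n=M(q)x_n$ and $y_{n-1}=(2q-q^2)x_n$. Hence $m_n+\gamma Ax_n+\gamma By_{n-1}=0$, which means that Algorithm 1 generates this nonconvergent sequence. □

Suppose now that $\ell_*>0$. Let $c_*\in(-1,1)$ attain the infimum in (2.2), and put $\sigma:=\sqrt{1-c_*^2}$ and $\mu:=\ell_*/\sigma$. The function $P(c)-2\ell_*\sqrt{1-c^2}$ takes its minimum value $0$ at $c_*$. Therefore
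$$P(c_*)=2\mu\sigma^2,\qquad P'(c_*)=-2\mu c_*. \tag{3.19}$$

**Lemma 3.4.** *Let $0<\ell<\ell_*$. Assumption 3.2 holds in each of the following cases:*

(a) *$P$ is convex on $[-1,1]$ and $c_*\ge0$.*

(b) *$p=2$, the number $\tau:=-c_*$ lies in $(0,\frac14)$, and*
$$-\delta(1-4\tau)\ge\frac{\mu\tau^3(2+\tau)}{1-2\tau-2\tau^2}. \tag{3.20}$$

*Proof.* Since $|\tau+e^{i\omega}|>0$ for $0\le\tau<\frac14$, it suffices to prove the nonstrict form of (3.1) with $\ell_*$ in place of $\ell$. Write $c=\cos\omega$.

(a) Choose $\tau=0$, $t=c_*$ and $\nu=1/\mu$. Then $f=1$, and the right side of (3.1) is
$$\mu\sigma^2+\mu(1-2c_*c+c_*^2)=2\mu(1-c_*c).$$
By (3.19), this is the tangent line to $P$ at $c_*$. By convexity it does not exceed $P(c)$.

(b) Let $f_*:=f(c_*)=1-2\tau-2\tau^2>0$. Choose $t=0$ and $\nu=f_*/(\mu\sigma^2)$. With $s:=c+\tau$, formulas (2.3) and (3.19) give
$$P(c)=2\mu(\sigma^2+\tau s)-4\delta s^2,\qquad f(c)=f_*+2\tau s,\qquad|\tau+e^{i\omega}|^2=\sigma^2+2\tau s.$$
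The left side of (3.1) minus the right side is therefore
$$-4\delta s^2f(c)+\mu\Big[2(f_*+2\tau s)(\sigma^2+\tau s)-f_*(\sigma^2+2\tau s)-\frac{\sigma^2}{f_*}(f_*+2\tau s)^2\Big].$$
In the bracket, the constant and linear terms in $s$ cancel, leaving $4\tau^2s^2(1-\sigma^2/f_*)$. Since $\sigma^2-f_*=\tau(2+\tau)$, the whole expression equals
$$4s^2\Big[-\delta f(c)-\frac{\mu\tau^3(2+\tau)}{f_*}\Big].$$
Condition (3.20) forces $\delta<0$, and $f(c)\ge1-4\tau$. Hence (3.20) makes this expression nonnegative. □

We can now prove the main result.

**Theorem 3.2.** *Let $\gamma,L>0$, and suppose that one of the following holds:*

(a) *$p=2$, $\theta\ge0$ and $\delta\le0$.*

(b) *$p$ is arbitrary, $P$ is convex on $[-1,1]$, and $P'(0)\le0$.*

*Then Algorithm 1 is universally convergent if and only if $\gamma L<\ell_*$. When $\gamma L<\ell_*$, statements (i)–(iii) of Theorem 3.1 hold for every problem satisfying Assumption 3.1.*

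*Proof.* Necessity is Lemma 3.3. Let $\gamma L<\ell_*$. By Theorem 3.1 it is enough to verify Assumption 3.2. In both cases $P$ is convex, so Lemma 3.4(a) applies if $c_*\ge0$.

Suppose that $\tau:=-c_*>0$. Convexity and (3.19) give $P'(0)\ge P'(c_*)=2\mu\tau>0$, so we must be in case (a). By (2.3), the equation $P'(c_*)=2\mu\tau$ reads
$$-\delta(1-4\tau)=\theta+\mu\tau.$$
The right side is positive and $\delta\le0$. Hence $\tau<1/4$, and
$$\frac{\tau^2(2+\tau)}{1-2\tau-2\tau^2}\le\frac{9/64}{3/8}<1.$$
Since $-\delta(1-4\tau)\ge\mu\tau$, inequality (3.20) holds. Lemma 3.4(b) completes the proof. □

**Remark 3.2** (computing the threshold). Let $p=2$, $\delta\le0$ and $\ell_*>0$. The critical points of the quotient in (2.2) are the solutions of
$$4\delta c^3+(1-\theta-7\delta)c=2(\theta+\delta). \tag{3.21}$$
For each $\lambda>0$, the function $P(c)-2\lambda\sqrt{1-c^2}$ is strictly convex. Every critical point is thus a strict global minimizer of the quotient, so $c_*$ is the only solution of (3.21) in $(-1,1)$. For instance,
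$$\ell_*(\theta,0)=\tfrac12\sqrt{(1-3\theta)(1+\theta)}\quad(0\le\theta<\tfrac13),\qquad\ell_*(\theta,-\theta)=\tfrac12-\theta\quad(0\le\theta<\tfrac12).$$

**Remark 3.3** (admissible inertia). For arbitrary real $\theta_1,\dots,\theta_p$, the choice $\tau=t=0$, $\nu=1/\ell$ verifies Assumption 3.2 whenever $2\gamma L<\min_{[-1,1]}P$. By Lemmas 2.3 and 3.3, some step size therefore gives universal convergence if and only if $P>0$ on $[-1,1]$.

Let $p=2$, $\theta\ge0$ and $\delta\le0$. The minimum of $P$ on $[-1,1]$ is attained at $c=1$ if $\theta\ge-5\delta$, and at the vertex of the parabola otherwise. So the condition becomes
$$3\theta+5\delta<1\quad\text{if }\theta\ge-5\delta,\qquad\quad(\theta-\delta)^2+(1+2\delta)^2<1\quad\text{if }\theta<-5\delta.$$
On this set, $\sup\theta=(\sqrt5-1)/2$ and $\inf\delta=-4/5$.

**Remark 3.4** (comparison with [13]). For $\theta\ge0$ and $\delta\le0$ we have $P\ge1-3\theta+\frac54\delta$ on $[-1,1]$. Hence every pair $(\theta,\delta)$ allowed by (1.5) satisfies
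$$\ell_*(\theta,\delta)\ge\frac{1-3\theta+\frac54\delta}2>\frac{1+9\delta+8\delta\theta-7\theta}{1+\sqrt2}.$$
Thus Theorem 3.2 contains [13, Theorem 3.1] and strictly enlarges its step-size range at every such pair.

## 4. Examples

Table 1 compares (1.5) with the exact threshold. Its entries are evaluations of (1.5), (1.6) and (3.21), rounded to three decimals. The pair $(0.012,-0.001)$ is used in the experiments of [13].

**Table 1.** Supremum of the permitted values of $\gamma L$.

| $\theta$ | $\delta$ | Condition (1.5) | Theorem 3.2 |
|---|---|---|---|
| 0 | 0 | 0.250 | 0.500 |
| 0.1 | 0 | 0.124 | 0.439 |
| 0 | −0.1 | 0.041 | 0.444 |
| 0.012 | −0.001 | not covered | 0.493 |
| 0.25 | −0.25 | not covered | 0.250 |
| 0.5 | −0.25 | not covered | 0.097 |
| 0 | −0.5 | not covered | 0.193 |

**Example 1** (*Image restoration*). The model considered in [13] is
$$\min_{x\in\mathbb R^l}\ \|Qx-g\|_2^2+\lambda\|x\|_1,$$
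where $Q$ is a nonzero blurring matrix, $g$ is the observed image and $\lambda>0$. It is problem (1.1) with $A=\lambda\,\partial\|\cdot\|_1$, $Bx=2Q^{\top}(Qx-g)$ and $L=2\|Q\|^2$. A solution exists by coercivity.

Robinson [19] proved the following for a set-valued map $F$ between Euclidean spaces whose graph is a finite union of convex polyhedra. There is $K>0$ such that $F(v)\subset F(0)+K\|v\|\mathbb B$ for all sufficiently small $v$, where $\mathbb B$ is the closed unit ball. Taking $F=(A+B)^{-1}$ gives (3.15). Hence (1.4) converges R-linearly to a minimizer whenever $\theta\ge0$, $\delta\le0$ and (1.6) holds. The matrix $Q$ need not be injective.

**Example 2** (*An exact threshold above $1/2$*). We always have $\ell_*\le P(0)/2$, so $\ell_*(\theta,\delta)\le1/2$ when $\theta\ge0$ and $\delta\le0$. Take instead $\theta=-1/20$ and $\delta=-1/200$. Then
$$P(c)=1.045+0.11c+0.02c^2>0\quad\text{on }[-1,1].$$
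Equation (3.21) becomes $-0.02c^3+1.085c+0.11=0$. A sign change shows that $\tau=-c_*\in(\frac1{10},\frac19)$. It follows that $\mu\le P(0)/(2\sigma)<0.53$, and
$$\frac{\mu\tau^3(2+\tau)}{1-2\tau-2\tau^2}<0.53\cdot\frac{19}{4941}<\frac1{360}<-\delta(1-4\tau).$$
Thus (3.20) holds. By Lemmas 3.3 and 3.4 and Theorem 3.1, the algorithm is universally convergent exactly when $\gamma L<\ell_*$. Here $\ell_*\ge P(c_*)/2>0.516$, and numerically $\ell_*\approx0.5197$. The limit $1/(2L)$ found in [5] for (1.2) and (1.3) can therefore be passed without any further evaluation of $B$ or $J_\gamma^A$.

With two inertial parameters the possible gain is limited. Suppose that $3\ell\ge2(1+\theta-\delta)$, and take $\mathcal H=\mathbb R$, $Bx=Lx$ and $\gamma Ax=\big(3\ell-2(1+\theta-\delta)\big)x$. Then $x_n=(-1)^n$ satisfies (1.4). Universal convergence thus requires $3\ell<2(1+\theta-\delta)$. By Lemma 3.3 it also requires $2\ell<P(0)=1-\theta+\delta$. Together these give $\gamma L<4/7$ for all real $\theta$ and $\delta$.

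**Example 3** (*The order in (3.14) is optimal*). Let Assumption 3.2 hold and put $\beta:=P(1)/\kappa$. For a large integer $N$ set
$$\omega:=N^{-1/2},\qquad q:=e^{\beta\omega^2-i\omega},\qquad\alpha:=-M(q).$$
Since $M(1)=0$ and $M'(1)=-\kappa$, Lemma 2.3(i) gives
$$\operatorname{Re}\alpha=\tfrac12P(1)\omega^2+O(\omega^3)>0,\qquad|\alpha|=\kappa\omega+O(\omega^2).$$
On $\mathbb C$ take $B=0$ and $Ax=\gamma^{-1}\alpha x$. Then $S=\{0\}$, and Algorithm 1 generates $x_n=q^{-n}$. As $N\to\infty$ we have $\Lambda_1\to1$, while
$$\sqrt N\,\gamma\|(A+B)x_N\|=\sqrt N\,|\alpha|\,e^{-\beta}\to\kappa e^{-\beta}>0.$$
So no bound that is uniform over all problems can decay faster than (3.14).

## 5. Conclusion and future research

For $\theta\ge0$ and $\delta\le0$, condition (1.6) describes exactly when the two-step inertial RFB algorithm converges on all solvable problems (1.1). Outside this region it already fails on a linear problem in the plane. Inside it, the residual of the last iterate is $o(n^{-1/2})$, and an error bound gives linear convergence.

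For other signs, and for more inertial terms, we have determined the exact threshold only in the cases covered by Lemma 3.4. The general case remains open. So does the supremum of the universally convergent values of $\gamma L$ over all real $(\theta,\delta)$, which by Example 2 lies between $0.516$ and $4/7$. It would also be useful to find the exact region when $A$ is a subdifferential, since the operators in Lemma 3.3 are in general not of that type.
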